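\documentclass[reprint,amsmath,amssymb,aps,prx]{revtex4-2}
\usepackage{amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Poly}{\operatorname{Poly}}
\newcommand{\clip}{\operatorname{clip}}

\begin{document}

\title{Fixed-Parameter Simulation and Classical Verification\\ of Randomly Initialized Quantum Cost Landscapes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Classical surrogates of near-Clifford variational circuits expand the cost to some order $m$ and sum up to $D^m$ terms, where $D$ is the number of parameters. This growth has suggested a transition patch in which trainable gradients coexist with super-polynomial complexity. We show that the order can be removed from the exponent of $D$. We consider $N$-qubit circuits of Clifford gates and Pauli rotations with independent sign-symmetric angles, a stabilizer input and a Pauli observable, and we average errors over the angles. For every such circuit and every $m$, a classical algorithm running in time $m^{\mathcal O(m)}\Poly(N,D)$ has mean-squared error at most $16m(\delta_m+e^{-m})$, where $\delta_m$ is the mean-square weight of the evolved observable beyond order $m$. No locality, depth or noise assumption is needed. The proof shows that Pauli paths, viewed from a randomly drawn Clifford point, form trees on which the state can be relearned after every gate. At every patch size, even where the expansion fails, we further show that the cost can be estimated to inverse-polynomial accuracy in polynomial time with an NP oracle. It can also be certified by a classical verifier who reveals the angles one at a time to an untrusted quantum device. Any super-polynomial hardness at initialization in this model would therefore imply $\mathtt{NP}\not\subseteq\mathtt{BPP}$.
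\end{abstract}

\maketitle

\section{Introduction}

Variational Quantum Algorithms (VQAs) are useful only if they can be trained and cannot be simulated. Barren plateaus~\cite{mcclean} obstruct training, and the known ways around them tend to permit simulation~\cite{cerezo}. Small-angle initialization is a central test case~\cite{mhiri}. Near a Clifford circuit, one expands the cost in the angles and evaluates each coefficient with the stabilizer formalism~\cite{aaronson,mitarai,begusic,lerch}. With $D$ parameters, an expansion of order $m$ has up to $D^m$ terms.

Meyer, Scala, Tacchino and Lucchi~\cite{meyer} developed this approach into a Taylor surrogate. They paired it with the Linear Clifford Encoder (LCE), which creates a large gradient at the Clifford point. As the patch widens, the required order grows and their surrogate becomes super-polynomial. They conjectured a \emph{transition patch} in which this happens while gradients still decay only polynomially. Their lower bound counts the terms of one particular sum, so it leaves open whether the growth belongs to the landscape or only to the surrogate.

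This work shows that, at random initialization, the growth can be avoided. Our main result replaces $D^m$ by $m^{\mathcal O(m)}$ times a fixed polynomial, for every ansatz of Clifford gates and Pauli rotations with independent sign-symmetric angles. It retains the usual input-independent error bound of the order-$m$ expansion, up to a factor $\mathcal O(m)$ and an exponentially small term. The algorithm never lists Taylor coefficients. It follows the state through the circuit and, after each gate, fits a small classical model to the Pauli expectation values that the remaining gates are likely to need. The same method takes fully polynomial time on all patches of size $\mathcal O(\sqrt{\log D/D})$, where LCE gradients decay at most polynomially.

The fitting procedure also constrains patches on which no low-order expansion is accurate. At every patch size, its only possibly hard step is an NP search. Moreover, a quantum device can supply the models, and a classical verifier can check them without cryptographic assumptions. We do not obtain an unconditional polynomial-time algorithm at every patch size, and that problem remains open.

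Sec.~\ref{sec:prelim} fixes the setting, Sec.~\ref{sec:results} presents the results, and Sec.~\ref{sec:conclusion} discusses their limits. Appendix~\ref{app:compare} compares them with earlier work. The remaining appendices contain the proofs.

\section{Preliminaries}\label{sec:prelim}

\subsection{Variational Circuits}

Consider an $N$-qubit circuit of Clifford gates and $D$ Pauli rotations, each with its own parameter. It acts on $|0\rangle$ and is followed by the measurement of a Pauli string. We commute the Clifford gates to the end and number the rotations starting from the observable. The cost becomes
\begin{equation}
C(\theta)=\langle0|u_D^\dagger\cdots u_1^\dagger\,G_0\,u_1\cdots u_D|0\rangle ,
\label{eq:cost}
\end{equation}
where $u_k=u_k(\theta_k)=e^{-i\theta_kG_k/2}$ and $G_0,\dots,G_D$ are arbitrary Hermitian Pauli strings. An observable $\sum_ic_iP_i$ is treated term by term, and the root-mean-square errors add with weights $|c_i|$.

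Throughout, the angles are independent and satisfy
\begin{equation}
\E[\sin\theta_k\cos\theta_k]=0,\qquad p_k:=\E[\sin^2\theta_k].
\label{eq:init}
\end{equation}
This covers $\mathcal N(0,\sigma^2I_D)$ and $\operatorname{Unif}([-\sigma,\sigma]^D)$ for every patch size $\sigma$, with $p_k\le\sigma^2$. Our algorithms receive the circuit, the numbers $p_k$ and a sample $\theta$. Errors are averaged over $\theta$ and over the algorithm's own randomness. Running times count arithmetic operations.

Gradients follow from the parameter-shift rule. Shifting $\theta_k$ by $\pm\pi/2$ preserves the first condition in Eq.~\eqref{eq:init} and replaces $p_k$ by $1-p_k$.

\subsection{Pauli Paths}

A Pauli string $Q$ is unchanged by $u_k$ if it commutes with $G_k$. Otherwise,
\begin{equation}
u_k^\dagger Qu_k=\cos\theta_k\,Q+\sin\theta_k\,iG_kQ.
\label{eq:branch}
\end{equation}
Starting from $Q_0=G_0$, call gate $k$ \emph{active} if $G_k$ anticommutes with $Q_{k-1}$. At an active gate we may \emph{flip}, setting $Q_k=iG_kQ_{k-1}$. In all other cases $Q_k=Q_{k-1}$. A \emph{path} of length $t$ is the set $\omega\subseteq[t]$ of its flips, and $Q(\omega):=Q_t$. Let $\Omega_t$ be the set of such paths. The evolved observable is
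\begin{equation}
O(\theta)=\sum_{\omega\in\Omega_D}\Phi_\omega(\theta)\,Q(\omega),
\label{eq:expansion}
\end{equation}
where $\Phi_\omega$ has a factor $\sin\theta_k$ for each flip and $\cos\theta_k$ for each other active gate. The order-$m$ surrogate $O_{\le m}$ keeps the paths with $|\omega|\le m$~\cite{begusic,lerch}. It agrees with the Taylor series through degree $m$.

\subsection{The Pauli Walk}

Draw independent coins $\xi_k\sim\operatorname{Bernoulli}(p_k)$ and flip at an active gate exactly when $\xi_k=1$. This \emph{Pauli walk} is the Heisenberg evolution at the Clifford point $\frac\pi2\xi$. We write $\mu$ for its law on paths of any length.

Two distinct paths first differ at a gate that is active for both. Eq.~\eqref{eq:init} therefore gives the standard orthogonality relation~\cite{fontana,nemkov}
\begin{equation}
\E[\Phi_\omega\Phi_{\omega'}]=\mu(\omega)\,\mathbf 1[\omega=\omega'].
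\label{eq:orth}
\end{equation}
In particular, the truncation error of the observable is
\begin{equation}
\delta_m:=2^{-N}\,\E\operatorname{Tr}\big[(O-O_{\le m})^2\big]=\mu(|\omega|>m).
\label{eq:delta}
\end{equation}
This number bounds the mean-squared error of the surrogate on every input state. It can be estimated in advance by sampling the walk.

\section{Theoretical Results}\label{sec:results}

\subsection{Fixed-Parameter Simulation}

\begin{theorem}\label{thm:main}
Consider any cost of the form \eqref{eq:cost} with independent angles satisfying Eq.~\eqref{eq:init}. For every integer $m\ge1$, a randomized classical algorithm running in time $m^{\mathcal O(m)}\Poly(N,D)$ outputs a number $\hat C$ with
\begin{equation*}
\E\big[(\hat C-C(\theta))^2\big]\le16m\,(\delta_m+e^{-m}).
\end{equation*}
The polynomial and the implied constant are universal.
\end{theorem}

The running time stays polynomial up to order $m=\mathcal O(\log D/\log\log D)$. Suppose more generally that the expansion converges geometrically, with $\delta_m\le Az^{-m}$ for some $A\geq1$ and a fixed $z>1$. Then root-mean-square error $\varepsilon$ is reached in time
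\begin{equation}
\Poly(N,D)\,(A/\varepsilon)^{\mathcal O(\log\log(A/\varepsilon))},
\end{equation}
compared with $D^{\mathcal O(\log(A/\varepsilon))}$ for term-by-term evaluation.

The theorem depends on the circuit only through $\delta_m$, which can be small even for large angles and dense anticommutation relations. For example, $\delta_1=0$ at every patch size if $G_0,\dots,G_D$ anticommute pairwise.

\subsection{Propagation by Regression}

Let $|\psi_t\rangle=u_{t+1}\cdots u_D|0\rangle$ and define
\begin{equation}
F_t(\omega):=\langle\psi_t|Q(\omega)|\psi_t\rangle,\qquad\omega\in\Omega_t .
\end{equation}
The function $F_D$ is easy to evaluate, and $F_0(\emptyset)=C(\theta)$. By Eq.~\eqref{eq:branch}, each value of $F_{t-1}$ requires at most two values of $F_t$. We stop this recursion from branching by replacing each $F_t$ with a fitted model.

Two facts make this possible for every circuit. First, an error committed at one step is not amplified, in mean square, by the angles that have not been used yet. Second, $F_t$ is close to a mixture of expectation values in stabilizer states. Fitting it thus reduces to detecting a correlation with a parity function of the path. We can do this efficiently when the paths have a tree structure.

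To describe that structure, fix a Clifford point $\frac\pi2\eta$ with $\eta\in\{0,1\}^D$. The \emph{deviation set} $S$ of a path $\omega$ consists of its active gates $k$ with $\mathbf 1[k\in\omega]\ne\eta_k$. Put $\pi_k:=\Pr[\xi_k\ne\eta_k]$ and $\pi(X):=\sum_{k\in X}\pi_k$.

\begin{definition}[Cover]\label{def:cover}
A cover consists of $\eta$, sets $\mathsf N_s\subseteq\{s+1,\dots,D\}$ for $0\le s\le D$, an integer $n\ge1$ and a number $\Gamma\ge0$. A path is covered if its deviation set satisfies
\begin{equation*}
|S|\le n,\qquad S\subseteq\!\!\bigcup_{s\in S\cup\{0\}}\!\!\mathsf N_s,\qquad\sum_{s\in S\cup\{0\}}\!\!\pi(\mathsf N_s)\le\Gamma .
\end{equation*}
The size of the cover is $K:=4^n\max_{0\le j\le n}\Gamma^j/j!$.
\end{definition}

In a covered path, every deviation has an earlier parent, and the parents have few likely children in total.

\begin{theorem}\label{thm:cover}
In the setting of Theorem~\ref{thm:main}, let a cover of size $K$ and $\varepsilon\in(0,1)$ be given. A randomized classical algorithm running in time $\Poly(N,D,K,1/\varepsilon)$ estimates $C(\theta)$ with mean-squared error at most
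\begin{equation*}
\varepsilon^2+\mu(\omega\in\Omega_D\text{ is not covered}).
\end{equation*}
\end{theorem}

\subsection{Expanding Around a Random Clifford Point}

It is not evident that small covers exist. Whether a gate is active depends on a parity of all earlier flips. At the origin $\eta=0$, a single flip may toggle most later gates, even if the following flips always cancel its effect.

We avoid this by drawing $\eta$ from the same distribution as the coins. A path that follows its own coins up to some time, and $\eta$ afterwards, is again a sample of the walk. The gates toggled by one deviation form the difference between the active sets of two such samples. They therefore have small total weight whenever typical paths are short.

\begin{lemma}\label{lem:frame}
For every $m\ge1$, one can sample in time $\Poly(N,D)$ a cover with $n=9m$ and $\Gamma=100m^2$ such that
\begin{equation*}
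\E\,\mu(\omega\in\Omega_D\text{ is not covered})\le15m\,(\delta_m+e^{-m}).
\end{equation*}
\end{lemma}

This cover has size $m^{\mathcal O(m)}$. Theorem~\ref{thm:main} follows by applying Theorem~\ref{thm:cover} with $\varepsilon^2=e^{-m}$.

\subsection{Polynomial Time in the Transition Window}

Simpler covers remove the factor $\log m$ from the exponent in two common situations. Let $\kappa_s$ be the sum of $p_l$ over all $l>s$ for which $G_l$ anticommutes with $G_s$.

\begin{corollary}\label{cor:poly}
In the setting of Theorem~\ref{thm:main}, assume that either
\begin{enumerate}
\item[(i)] $\sum_kp_k\le\lambda$, or
\item[(ii)] $\kappa_0\le\lambda$ and $\kappa_s\le1/2$ for all $s\ge1$.
\end{enumerate}
Then $C(\theta)$ and each $\partial_{\theta_k}C(\theta)$ can be estimated classically with mean-squared error $\varepsilon^2$ in time $\Poly(N,D,e^\lambda,1/\varepsilon)$.
\end{corollary}

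For a Pauli observable, the LCE arranges that $\partial_{\theta_k}C(0)=\pm1$~\cite{meyer}. This means that the path $\{k\}$ ends in a diagonal string. The derivatives of the $\Phi_\omega$ are orthogonal for the same reason as in Eq.~\eqref{eq:orth}, so this one path gives
\begin{equation}
\E\big[(\partial_{\theta_k}C)^2\big]\ge\prod_l(1-p_l).
\end{equation}
For $\sigma^2=\mathcal O(\log D/D)$, the right-hand side is inverse polynomial. Case (i) shows that, throughout this window, a classical computer estimates the gradient to any inverse-polynomial accuracy in polynomial time. Case (ii) allows $D\sigma^2$ to be polynomially large.

\subsection{Arbitrary Patch Sizes}

Covers are used only to find a correlated stabilizer state. Without a cover, that search can be delegated.

\begin{theorem}\label{thm:all}
Consider any cost of the form \eqref{eq:cost} with independent angles satisfying Eq.~\eqref{eq:init}, and let $\varepsilon,\rho\in(0,1)$.
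\begin{enumerate}
\item[(a)] A randomized algorithm with an NP oracle estimates $C(\theta)$ with mean-squared error $\varepsilon^2$ in time $\Poly(N,D,1/\varepsilon)$.
\item[(b)] There is a $D$-round protocol in which a classical verifier draws $\theta$ and reveals one angle per round to a quantum prover. Both run in time $\Poly(N,D,1/\varepsilon,1/\rho)$, and the honest prover is accepted with probability at least $1-\rho$. For any prover, however powerful, the probability that the verifier accepts a value farther than $\varepsilon$ from $C(\theta)$ is at most $\rho$. Both probabilities include the draw of $\theta$.
\end{enumerate}
\end{theorem}

The honest prover only runs initial segments of the circuit and measures them in stabilizer bases. By part (a), if $\mathtt{NP}\subseteq\mathtt{BPP}$, then no patch of any size is super-polynomially hard on average at inverse-polynomial accuracy.

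\section{Conclusion}\label{sec:conclusion}

The number of Taylor coefficients does not measure the complexity of a randomly initialized Clifford-and-rotation landscape. Whenever the evolved observable has an accurate expansion of order $m$, the cost can be estimated with an exponent of $D$ that does not depend on $m$. Beyond that regime, any remaining hardness is at most that of an NP search, and a quantum device can prove its answer to a classical verifier.

These results concern initialization. They use the independence and sign symmetry of the angles, so they do not cover shared parameters or points reached by training. The polynomials have large degree, and we make no claim of practical efficiency.

Two questions remain. The first is whether $m^{\mathcal O(m)}$ can be improved to $2^{\mathcal O(m)}$ for every circuit. The second is whether the oracle in Theorem~\ref{thm:all} can be removed. By Proposition~\ref{prop:reduction} below, it would suffice to weakly learn parities, with queries, under the law of the Pauli walk.

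\onecolumngrid
\appendix

\section{Comparing Classical Simulation Techniques}\label{app:compare}

Table~\ref{tab:compare} lists guarantees that hold for arbitrary noiseless Clifford-and-rotation ans\"atze. The closest earlier results are those of Refs.~\cite{lerch,meyer}. Their exponents grow with $\log(1/\varepsilon)$, so they are quasi-polynomial at inverse-polynomial accuracy even for $\sigma=\mathcal O(D^{-1/2})$.

\begin{table}[h]
\begin{ruledtabular}
\begin{tabular}{llll}
Method & Regime & Time, up to $\Poly(N,D)$ & Mean-squared error\\ \hline
Pauli path sampling~\cite{rall} & any angles & $e^{\mathcal O(\|\theta\|_1)}\varepsilon^{-2}$ & $\varepsilon^2$\\
Order-$m$ truncation~\cite{begusic,lerch} & any $\sigma$ & $D^{m}$ & $\le\delta_m$\\
Patch surrogates~\cite{lerch,meyer} & $\sigma=\mathcal O(D^{-1/2})$ & $D^{\mathcal O(\log(1/\varepsilon))}$ & $\varepsilon^2$\\
Theorem~\ref{thm:main} & any $\sigma$ & $m^{\mathcal O(m)}$ & $\le16m(\delta_m+e^{-m})$\\
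Corollary~\ref{cor:poly}(i) & $\sigma=\mathcal O(\sqrt{\log D/D})$ & $\Poly(1/\varepsilon)$ & $\varepsilon^2$\\
Theorem~\ref{thm:all}(a) & any $\sigma$, with NP oracle & $\Poly(1/\varepsilon)$ & $\varepsilon^2$
\end{tabular}
\end{ruledtabular}
\caption{Estimating the cost for a Pauli observable and a stabilizer input.\label{tab:compare}}
\end{table}

Other average-case guarantees assume noise~\cite{fontana} or locally scrambling layers~\cite{angrisani}. Nair and Ferrie~\cite{nair} compress Taylor coefficients into a tensor train, with a bound that contains the compression error as a separate term. Senge~\cite{senge} reports that worst-case points of patches of size $D^{-r}$ with $r<1$ are BQP-hard. This is consistent with our average-case statements.

Several of our tools have established origins. Fitting a model at each step of a recursion is familiar from least-squares Monte Carlo~\cite{longstaff}. Lemma~\ref{lem:bases} is a classical-shadow argument~\cite{huang} whose bases are drawn from the ansatz itself. Lemma~\ref{lem:fit} is a boosting argument in the style of Ref.~\cite{ttv}. Lemma~\ref{lem:tree} adapts to Markov measures the tensor-network learners of Refs.~\cite{cramer,bakshi} and the hierarchical singular value decomposition~\cite{grasedyck}; see also Ref.~\cite{cotler}. The verification protocol follows the pattern of sum-check~\cite{lfkn}. To our knowledge, the reduction from simulation to learning (Proposition~\ref{prop:reduction}) and the cover obtained from a random Clifford point (Lemma~\ref{lem:frame}) are new.

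\section{Structure of the Propagated State}\label{app:structure}

\subsection{Errors Are Not Amplified}

For $f:\Omega_t\to\mathbb R$ and $\omega\in\Omega_{t-1}$, define
\begin{equation}
(\mathcal R_tf)(\omega):=\begin{cases}\cos\theta_t\,f(\omega)+\sin\theta_t\,f(\omega\cup\{t\}),&\text{if gate $t$ is active},\\ f(\omega),&\text{otherwise}.\end{cases}
\end{equation}
Eq.~\eqref{eq:branch} gives $F_{t-1}=\mathcal R_tF_t$. If $f$ does not depend on $\theta_t$, then Eq.~\eqref{eq:init} removes the cross term, and
\begin{equation}
\E_{\theta_t}\big[(\mathcal R_tf)(\omega)^2\big]=\E\big[f(\omega')^2\,\big|\,\omega\big],
\label{eq:isometry}
\end{equation}
where $\omega'\in\Omega_t$ is obtained from $\omega$ by one step of the walk.

\subsection{Stabilizer Bases}

Fix $t$ and an integer $J$. Draw $J$ independent Clifford operators $B_1,\dots,B_J$, each distributed as $u_{t+1}(\frac\pi2\xi_{t+1})\cdots u_D(\frac\pi2\xi_D)$. Let $\mathcal A_j$ be the set of $\omega\in\Omega_t$ for which $j$ is the first index such that $B_j^\dagger Q(\omega)B_j$ is diagonal. For $b\in\{0,1\}^N$, define the efficiently computable functions
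\begin{equation}
\phi_{j,b}(\omega):=\mathbf 1[\omega\in\mathcal A_j]\,\langle b|B_j^\dagger Q(\omega)B_j|b\rangle\in\{0,\pm1\}.
\end{equation}

\begin{lemma}\label{lem:bases}
Let $F_t^\circ:=\sum_{j}\sum_b|\langle b|B_j^\dagger|\psi_t\rangle|^2\,\phi_{j,b}$. Then $\E\sum_{\omega\in\Omega_t}\mu(\omega)\,(F_t(\omega)-F_t^\circ(\omega))^2\le1/J$.
\end{lemma}

\begin{proof}
The function $F^\circ_t$ equals $F_t$ on $\bigcup_j\mathcal A_j$ and vanishes elsewhere. Let $h(\omega)$ be the probability that $B_1^\dagger Q(\omega)B_1$ is diagonal. Applying Eq.~\eqref{eq:orth} to the observable $Q(\omega)$ and the gates $t+1,\dots,D$ gives $\E[F_t(\omega)^2]=h(\omega)$. The bases are independent of $\theta$, so the expected error at $\omega$ is $h(\omega)(1-h(\omega))^J\le1/J$.
\end{proof}

\subsection{Linearity in the Deviations}

Write $\bar Q\in\mathbb F_2^{2N}$ for the label of a Pauli string $Q$. Let $[\cdot,\cdot]$ be the symplectic form, which equals $1$ on anticommuting pairs. Given $\eta$, define the linear maps $T_k\bar Q:=\bar Q+\eta_k[\bar Q,\bar G_k]\bar G_k$. A path with deviation set $S$ satisfies $\bar Q_k=T_k\bar Q_{k-1}+\mathbf 1[k\in S]\,\bar G_k$. Hence
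\begin{equation}
\bar Q_t=\sum_{s\in S\cup\{0\},\ s\le t}T_t\cdots T_{s+1}\bar G_s .
\label{eq:linear}
\end{equation}
Let $E=B_jX^bB_j^\dagger$. Then $\phi_{j,b}(\omega)=(-1)^{[\bar E,\bar Q_t]}\phi_{j,0}(\omega)$, so Eq.~\eqref{eq:linear} yields
\begin{equation}
\phi_{j,b}(\omega)=\phi_{j,0}(\omega)\prod_{s\in S\cup\{0\}}\chi(s)
\label{eq:character}
\end{equation}
for signs $\chi(s)\in\{\pm1\}$ that do not depend on $\omega$.

\section{From Simulation to Learning}\label{app:reduction}

Let $\mathcal G_t\subseteq\Omega_t$, for $0\le t\le D$, be efficiently recognizable sets. We assume they are \emph{prefix-closed}, meaning that $\omega\in\mathcal G_t$ implies $\omega\cap[t-1]\in\mathcal G_{t-1}$. At time $t$, we use the inner product $\langle f,g\rangle=\sum_{\omega\in\mathcal G_t}\mu(\omega)f(\omega)g(\omega)$ and its norm. For bounded functions, it can be estimated by sampling the walk. We write $\clip$ for truncation to $[-1,1]$.

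\begin{definition}[Weak learner]
A weak learner with overhead $K$ receives $t$, the bases $B_1,\dots,B_J$, a number $\gamma\in(0,1)$ and query access to $g:\mathcal G_t\to[-2,2]$. It returns a function $h:\mathcal G_t\to[-1,1]$ that can be evaluated without access to $g$. If $|\langle g,\phi_{j,b}\rangle|\ge\gamma$ for some $j$ and $b$, then $\langle g,h\rangle\ge\gamma'$ with probability at least $\gamma'$. Here $\gamma'\le\gamma$ is known. The number $1/\gamma'$, the running time and the evaluation time of $h$ are all $\Poly(N,D,J,K,1/\gamma)$.
\end{definition}

\begin{lemma}\label{lem:fit}
Assume a weak learner with overhead $K$, and let $\beta\in(0,1)$. Given query access to a possibly random function $y$ on $\mathcal G_t$, one can compute $f:\mathcal G_t\to[-1,1]$ with
\begin{equation*}
\E\|f-F_t\|^2\le\E\|y-F_t\|^2+\beta .
\end{equation*}
Computing $f$, and evaluating it without access to $y$, both take $\Poly(N,D,K,1/\beta)$ steps.
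\end{lemma}

\begin{proof}
Since $|F_t|\le1$, we may replace $y$ by $\clip(y)$. Draw $J=\lceil(12/\beta)^2\rceil$ fresh bases and set $\gamma=\beta/(12J)$. Start from $f=0$ and repeat the following round.
\begin{enumerate}
\item Put $g=y-f$. Run the weak learner repeatedly, and take its outputs together with $\pm f$ as candidates.
\item Estimate $\langle g,h\rangle$ for every candidate $h$ to within $\gamma'/4$.
\item If some estimate is at least $3\gamma'/4$, replace $f$ by $\clip(f+\gamma'h/2)$ for that candidate. Otherwise stop.
\end{enumerate}
When the estimates are correct, an update has $\langle g,h\rangle\ge\gamma'/2$ and lowers $\|y-f\|^2$ by at least $\gamma'^2/4$. There are thus at most $4/\gamma'^2$ updates, and we abort if this number is exceeded. With polynomially many repetitions and samples, the following holds except with probability $\beta/12$: all estimates are correct, and the learner succeeds in every round in which its hypothesis holds.

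In that event, the final residual satisfies $|\langle g,f\rangle|\le\gamma$ and $|\langle g,\phi_{j,b}\rangle|\le\gamma$ for all $j,b$. The latter gives $|\langle g,F_t^\circ\rangle|\le J\gamma$. Therefore
\begin{equation}
\|f-F_t\|^2=\|y-F_t\|^2-\|g\|^2+2\langle g,F_t-f\rangle\le\|y-F_t\|^2+2(J+1)\gamma+4\|F_t-F_t^\circ\| .
\end{equation}
The second term on the right is at most $\beta/3$. By Lemma~\ref{lem:bases}, the third has expectation at most $4/\sqrt J\le\beta/3$. The failure event contributes at most $\beta/3$, because $\|f-F_t\|^2\le4$ always. We store $f$ as its list of updates, and evaluate it in one pass through that list.
\end{proof}

\begin{proposition}\label{prop:reduction}
Given a weak learner with overhead $K$, one can estimate $C(\theta)$ in time $\Poly(N,D,K,1/\varepsilon)$ with mean-squared error at most $\varepsilon^2+\mu(\Omega_D\setminus\mathcal G_D)$.
\end{proposition}

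\begin{proof}
If $\mathcal G_0$ is empty, then so is $\mathcal G_D$, and we output $0$. Otherwise let $f_D=F_D$ on $\mathcal G_D$. For $t=D,\dots,1$, extend $f_t$ by zero outside $\mathcal G_t$. Obtain $f_{t-1}$ by applying Lemma~\ref{lem:fit} to $y=\mathcal R_tf_t$ with $\beta=\varepsilon^2/D$. Output $f_0(\emptyset)$. A query to $y$ costs at most two evaluations of $f_t$, and $f_{t-1}$ is stored without reference to $f_t$. The total time is therefore polynomial.

Let $e_t=\E\|f_t-F_t\|^2$. Let $\ell_t$ be the probability that the walk lies in $\mathcal G_{t-1}$ at time $t-1$ and outside $\mathcal G_t$ at time $t$. Both $f_t$ and $F_t$ depend on the angles only through $\theta_{t+1},\dots,\theta_D$, so Eq.~\eqref{eq:isometry} applies to their difference. Outside $\mathcal G_t$, this difference has modulus at most $1$. Hence $e_{t-1}\le e_t+\ell_t+\beta$. Finally, $e_D=0$, and prefix-closedness gives $\sum_t\ell_t=\mu(\Omega_D\setminus\mathcal G_D)$.
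\end{proof}

\section{Learning on Trees}\label{app:trees}

\subsection{Markov Measures}

A plane tree is a rooted tree in which the children of each vertex are ordered. A \emph{Markov measure} $\nu$ assigns labels $x_v\in\{0,\dots,D\}$ to its vertices. The root has label $0$, and the children of a vertex with label $s$ receive independent labels from a known distribution $\nu(\cdot|s)$.

\begin{lemma}\label{lem:tree}
Let $\nu$ be a Markov measure on a plane tree with at most $n$ edges, where $n\geq1$. Let $Y$ be a function of the labels with $|Y|\le1$, given by queries. Suppose that $|\E_\nu[Y\prod_v\chi(x_v)]|\ge\gamma$ for some unknown signs $\chi$. Put $R=16n^2/\gamma^2$. In time $\Poly(n,D,1/\gamma)$, one can construct at most $R$ functions $q$ with $\E_\nu q^2=1$ such that, with probability at least $1/2$, one of them satisfies $|\E_\nu[Yq]|\ge\gamma/(2\sqrt R)$. Each can be evaluated within the same time bound without access to $Y$.
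\end{lemma}

\begin{proof}
Let $d_v$ be the number of children of $v$. For $0\le i\le d_v$, the \emph{piece} $(v,i)$ consists of the first $i$ children of $v$ and all their descendants. Its \emph{outside} consists of all other vertices, including $v$. Given $x_v$, the labels of a piece are independent of its outside. We only consider values of $x_v$ that have positive probability.

\textbf{Step 1: Construction.} Put $\tau=\gamma^2/(8n^2)$, so that $R=2/\tau$. For each piece and each value $s$ of $x_v$, we build a space $W_{v,i,s}$ of functions of the labels of the piece. It comes with a basis that is orthonormal under $\nu(\cdot\,|\,x_v=s)$. For $i=0$, it is the space of constants.

We treat the other pieces from the bottom up. Let $c$ be the $i$-th child of $v$. The \emph{candidate space} is spanned by the functions
\begin{equation}
q'\cdot\frac{\mathbf 1[x_c=l]}{\sqrt{\nu(l|s)}}\cdot q'',
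\label{eq:candidates}
\end{equation}
where $\nu(l|s)>0$, and $q'$ and $q''$ run through the bases of $W_{v,i-1,s}$ and $W_{c,d_c,l}$. By conditional independence, these functions are orthonormal. There are at most $(D+1)R^2$ of them. On their span, consider the quadratic form
\begin{equation}
\Sigma(q):=\E\Big[\big(\E[Yq\mid\text{outside}]\big)^2\,\Big|\,x_v=s\Big].
\end{equation}
Bessel's inequality, applied for each fixed outside, gives $\operatorname{Tr}\Sigma\le1$.

To estimate $\Sigma$, sample the outside labels $o$ and two independent labelings $x,x'$ of the piece, all conditioned on $x_v=s$. Conditional sampling on a tree is efficient by dynamic programming. For two functions $q_1,q_2$ of the form \eqref{eq:candidates}, the product $Y(x,o)Y(x',o)q_1(x)q_2(x')$ is an unbiased estimate of the corresponding entry of $\Sigma$. Its second moment is at most $1$. By Chebyshev's inequality, polynomially many samples give a symmetric matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|\le\tau/2$, except with probability $1/(2n(D+1))$. With probability at least $1/2$, all these estimates are accurate, which we now assume.

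Greedily choose orthonormal vectors with $\hat\Sigma(q)>\tau$ until their orthogonal complement contains no such unit vector. Let $W_{v,i,s}$ be their span. Each chosen vector has $\Sigma(q)>\tau/2$, so there are at most $R$ of them. (If inaccurate estimates produce more, we abort.) On the orthogonal complement within the candidate space, $\Sigma(q)\le2\tau\|q\|^2$.

We output the basis belonging to the full piece of the root. Given a labeling, the values of all relevant basis functions are computed from the bottom up using Eq.~\eqref{eq:candidates}, with one matrix multiplication per edge.

\textbf{Step 2: Correlation.} Define $\hat\chi_{v,0,s}=1$. For $i\geq1$, let $\hat\chi_{v,i,s}$ be the orthogonal projection onto $W_{v,i,s}$ of
\begin{equation}
\hat\chi_{v,i-1,s}\cdot\chi(x_c)\cdot\hat\chi_{c,d_c,x_c}.
\label{eq:product}
\end{equation}
The function \eqref{eq:product} lies in the candidate space. By induction and conditional independence, it has norm at most $1$. So do its projection and the discarded component $r_s$.

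Start from $\prod_v\chi(x_v)$ and, for each nonempty piece from the bottom up, replace the product \eqref{eq:product} by its projection. One such step changes the function by $r_{x_v}\varphi$, where $\varphi$ depends only on the outside of the piece. The factor $\varphi$ is a product of signs and of functions $\hat\chi$ belonging to disjoint pieces. Those pieces are independent given all remaining labels, so $\E\varphi^2\le1$. By the Cauchy--Schwarz inequality,
\begin{equation}
\big|\E[Yr_{x_v}\varphi]\big|=\big|\E\big[\varphi\,\E[Yr_{x_v}\mid\text{outside}]\big]\big|\le\sqrt{2\tau}.
\end{equation}
There are at most $n$ steps. The final function therefore has correlation at least $\gamma-n\sqrt{2\tau}=\gamma/2$ with $Y$ in absolute value. It has norm at most $1$ and lies in the span of at most $R$ orthonormal output functions. One of these has correlation at least $\gamma/(2\sqrt R)$.
\end{proof}

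\subsection{Proof of Theorem~\ref{thm:cover}}

Let $\mathcal G_t$ be the set of covered paths of length $t$. These sets are prefix-closed, because $\mathsf N_s$ contains only gates after $s$. By Proposition~\ref{prop:reduction}, it suffices to construct a weak learner with overhead $K$.

\textbf{Step 1: Paths as labeled trees.} A covered path defines a tree on $S\cup\{0\}$, in which the parent of $l$ is the smallest $s\in S\cup\{0\}$ with $l\in\mathsf N_s$. Let $d_s$ be the number of children of $s$. A \emph{drawing} of the path is a choice of order on the children of every vertex. It is a plane tree $\mathsf T$ with a labeling $x$, and each path has $\prod_sd_s!$ drawings.

There are at most $4^n\le K$ plane trees with at most $n$ edges. On each of them, let $\nu_{\mathsf T}$ be the Markov measure with $\nu(l|s)=\pi_l/\pi(\mathsf N_s)$ for $l\in\mathsf N_s$. If $\pi(\mathsf N_s)=0$, we set $\nu(0|s)=1$. Define
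\begin{equation}
w_{\mathsf T}(x):=\frac{\mu(\omega)}{\nu_{\mathsf T}(x)\prod_sd_s!}
\end{equation}
if $(\mathsf T,x)$ is a drawing of some $\omega\in\mathcal G_t$ with $\mu(\omega)>0$, and $w_{\mathsf T}(x):=0$ otherwise. This weight is efficiently computable. Indeed, the labels give $S$, and the only possible path is obtained by running the walk with coins $\eta\oplus\mathbf 1_S$. Since $\mu(\omega)\le\prod_{l\in S}\pi_l$, the multinomial theorem gives
\begin{equation}
w_{\mathsf T}(x)\le\prod_{s\in S\cup\{0\}}\frac{\pi(\mathsf N_s)^{d_s}}{d_s!}\le\frac{\Gamma^{|S|}}{|S|!}\le K .
\end{equation}
For every function $\Psi$ of drawings, we have by construction
\begin{equation}
\sum_{\mathsf T}\E_{\nu_{\mathsf T}}[w_{\mathsf T}\Psi]=\sum_{\omega\in\mathcal G_t}\mu(\omega)\,\E[\Psi(\text{a uniformly random drawing of }\omega)].
\label{eq:lift}
\end{equation}

\textbf{Step 2: Learning.} Suppose that $|\langle g,\phi_{j,b}\rangle|\ge\gamma$. Put $Y_{\mathsf T}=w_{\mathsf T}\,g\,\phi_{j,0}/(2K)$, so that $|Y_{\mathsf T}|\le1$. By Eqs.~\eqref{eq:character} and~\eqref{eq:lift}, some $\mathsf T$ satisfies
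\begin{equation}
\Big|\E_{\nu_{\mathsf T}}\Big[Y_{\mathsf T}\prod_v\chi(x_v)\Big]\Big|\ge\frac{\gamma}{2K^2}.
\end{equation}
The learner guesses $j$ and $\mathsf T$, applies Lemma~\ref{lem:tree}, and picks one output function and a sign at random. With inverse-polynomial probability, it obtains $q$ with $\E q^2=1$ and $\E[Y_{\mathsf T}q]\ge a$. Here $a\in(0,1)$ is known, and $1/a=\Poly(K,1/\gamma)$. Put $\tilde q=\clip(aq/2)$. Since $\E[|q|\,\mathbf 1[|q|>2/a]]\le a/2$, we have $\E[Y_{\mathsf T}\tilde q]\ge a^2/4$.

\textbf{Step 3: Returning to paths.} Draw a uniformly random total order on $[D]$ and use it to order siblings. This assigns to each path a uniformly random drawing. Define $h(\omega)=\phi_{j,0}(\omega)\,\tilde q(x)$ if that drawing is of the form $(\mathsf T,x)$, and $h(\omega)=0$ otherwise. By Eq.~\eqref{eq:lift}, the mean of $\langle g,h\rangle$ over the order equals $2K\,\E[Y_{\mathsf T}\tilde q]\ge a^2/2$. As $\langle g,h\rangle\le2$, it is at least $a^2/4$ with probability at least $a^2/8$. Evaluating $h$ does not involve $g$, so this is a weak learner with overhead $K$. \qed

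\section{Construction of Covers}\label{app:covers}

For any $\eta$, define
\begin{equation}
\mathsf N_s:=\big\{l>s:[T_{l-1}\cdots T_{s+1}\bar G_s,\bar G_l]=1\big\}.
\label{eq:sets}
\end{equation}
By Eq.~\eqref{eq:linear}, the set of active gates of a path in $\Omega_D$ is the symmetric difference of the sets $\mathsf N_s$ with $s\in S\cup\{0\}$. Deviations are active, so the second condition of Definition~\ref{def:cover} holds for every path.

\subsection{Proof of Lemma~\ref{lem:frame}}

Draw $\eta_k\sim\operatorname{Bernoulli}(p_k)$ independently and use the sets \eqref{eq:sets}. Let $\omega$ be the path generated by independent coins $\xi$. We bound the probability, over both $\xi$ and $\eta$, that $\omega$ is not covered.

\textbf{Step 1: Light paths.} The \emph{activity} $\Lambda(\omega)$ is the sum of $p_k$ over the active gates of $\omega$. Call a path \emph{light} if $|\omega|\le m$ and $\Lambda(\omega)\le4m$, and \emph{heavy} otherwise. With $c=1-e^{-1}$, each active gate satisfies $\E\,e^{cp_k-\xi_k}=(1-cp_k)e^{cp_k}\le1$. Hence $\E\,e^{c\Lambda(\omega)-|\omega|}\le1$. Since $4c-1>1$, Markov's inequality gives
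\begin{equation}
\mu(\text{heavy})\le\delta_m+e^{-m}=:\delta .
\end{equation}

\textbf{Step 2: Number of deviations.} Every deviation is either a flip or an active gate with $\eta_k=1$. Given a light $\omega$, the number of gates of the second kind is a sum of independent Bernoulli variables with total mean at most $4m$. It exceeds $8m$ with probability at most $e^{4m(e-1)-8m}\le e^{-m}$. Outside this event, $|S|\le9m$.

\textbf{Step 3: Hybrid paths.} Let $\omega^{(s)}$ be the path with coins $(\xi_1,\dots,\xi_s,\eta_{s+1},\dots,\eta_D)$. It has law $\mu$, and its deviation set is $S\cap[s]$. For $s\in S$, the active sets of $\omega^{(s)}$ and $\omega^{(s-1)}$ therefore differ exactly by $\mathsf N_s$.

We have $\pi_l\le p_l+\eta_l$. In either hybrid, an active gate $l>s$ with $\eta_l=1$ is a flip. So if both hybrids are light, then $\pi(\mathsf N_s)\le10m$. Likewise, $\pi(\mathsf N_0)\le5m$ if $\omega^{(0)}$ is light. When all these hybrids are light and $|S|\le9m$, the total weight is at most $5m+90m^2\le100m^2$, and $\omega$ is covered.

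\textbf{Step 4: Heavy hybrids are rare.} Let $\mathcal E_s$ be the event that gate $s$ is active for $\omega$, at most $m$ flips precede it, and the activity up to and including $s$ is at most $4m$. This event is determined by $\xi_{<s}$. It holds whenever $\omega$ is light and $s\in S$.

Fix $\xi_{<s}$ in $\mathcal E_s$. For $i\in\{0,1\}$, let $\beta_i$ be the probability that the walk is heavy given this prefix and the coin $i$ at gate $s$. We have $s\in S$ with probability $2p_s(1-p_s)$. In that case, the two hybrids are the two possible continuations at $s$, each followed by the independent coins $\eta_{>s}$. The conditional probability that $s\in S$ and one of them is heavy is thus at most
\begin{equation}
2p_s(1-p_s)(\beta_0+\beta_1)\le2p_s\beta_1+2p_s(1-p_s)\beta_0\le2\,\E\big[(\xi_s+p_s)\,\mathbf 1[\omega\text{ is heavy}]\;\big|\;\xi_{<s}\big].
\end{equation}
By the definition of $\mathcal E_s$, every path satisfies $\sum_s\mathbf 1[\mathcal E_s]\,(\xi_s+p_s)\le(m+1)+4m$. Summing over $s$ shows that, with probability at most $(10m+2)\delta$, the path $\omega$ is light and some $s\in S$ has a heavy hybrid.

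It remains to add the probabilities that $\omega$ is heavy, that $\omega^{(0)}$ is heavy, and that Step 2 fails. The total is at most $(10m+5)\delta\le15m\delta$. \qed

\subsection{Proof of Corollary~\ref{cor:poly}}

Take $\eta=0$, so that $S=\omega$ and $\pi_k=p_k$. We choose the remaining data as follows.
\begin{itemize}
\item In case (i), let $\mathsf N_0=[D]$ and let all other sets be empty. Put $z=2$ and $L_t=\sum_{l>t}p_l$.
\item In case (ii), use the sets \eqref{eq:sets}, which have $\pi(\mathsf N_s)=\kappa_s$. Put $z=2e^{-1/2}>1$ and $L_t=\sum_{l>t}p_l[\bar Q_t,\bar G_l]$.
\end{itemize}
In both cases, every path with at most $n$ flips is covered with $\Gamma=\lambda+n$.

Consider $M_t=z^{|\omega\cap[t]|}e^{L_t}$, which starts at $M_0\le e^\lambda$. An inactive gate does not increase it. An active gate $t$ multiplies it by $e^{-p_t}$ without a flip, and by at most $2e^{-p_t}$ with a flip. Since $e^{-p_t}(1+p_t)\le1$, the sequence $M_t$ is a supermartingale, and $\delta_n\le e^\lambda z^{-n}$. We choose $n=\mathcal O(\lambda+\log(2/\varepsilon))$ and apply Theorem~\ref{thm:cover}, with $K\le4^ne^\Gamma=\Poly(e^\lambda,1/\varepsilon)$.

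For the two parameter-shifted costs, $p_k$ is replaced by $1-p_k$. This raises $\Gamma$ by at most $n+1$. If we leave gate $k$ out of $L_t$, then that gate at most doubles $M_t$, and all other steps obey the same bounds. The conclusion follows in the same way. \qed

\section{Oracle Simulation and Verification}\label{app:verify}

Here we prove Theorem~\ref{thm:all}. Throughout, $\mathcal G_t=\Omega_t$.

\subsection{Simulation with an NP Oracle}

By Proposition~\ref{prop:reduction}, we only need a weak learner. Sample $\mathcal O((N+\log J)/\gamma^2)$ paths and query $g$ on them, rounding the values to precision $\gamma/8$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ the empirical correlations of $g$ with all $J2^N$ functions $\phi_{j,b}$ are within $\gamma/4$ of their true values.

Each empirical correlation is computable in polynomial time. A binary search with the NP oracle therefore finds the function $h=\pm\phi_{j,b}$ that maximizes it. If some true correlation has modulus at least $\gamma$, then $\langle g,h\rangle\ge\gamma/2$. This is a weak learner with $\gamma'=\gamma/2$, which proves part (a).

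\subsection{Verification}

Put $\beta=\rho\varepsilon^2/(4D^2)$ and $J=\lceil32D/(\beta\rho)\rceil$. The verifier sets $f_D=F_D$. For $t=D-1,\dots,0$, the parties proceed as follows.
\begin{enumerate}
\item The verifier reveals $\theta_{t+1}$ and fresh bases $B_1,\dots,B_J$ for time $t$.
\item For each $j$, the prover returns $J$ bit strings $b_{j,1},\dots,b_{j,J}$. The honest prover obtains them by measuring copies of $B_j^\dagger|\psi_t\rangle$.
\item The verifier forms $f_t=\frac1J\sum_{j,i}\phi_{j,b_{j,i}}$, which satisfies $|f_t|\le1$, and $\Delta_t=f_t-\mathcal R_{t+1}f_{t+1}$. By sampling paths, it estimates $\|\Delta_t\|^2$ to within $\beta/2$, with failure probability $\rho/(2D)$. It rejects if the estimate exceeds $\beta$.
\end{enumerate}
If no round rejects, the verifier accepts the value $f_0(\emptyset)$.

\textbf{Completeness.} For the honest prover, $f_t(\omega)$ is an unbiased estimate of $F_t^\circ(\omega)$ with variance at most $1/J$. Lemma~\ref{lem:bases} then gives $\E\|f_t-F_t\|^2\le2/J$. Since $\Delta_t=(f_t-F_t)-\mathcal R_{t+1}(f_{t+1}-F_{t+1})$, Eq.~\eqref{eq:isometry} gives $\E\|\Delta_t\|^2\le8/J$. Thus $\|\Delta_t\|^2>\beta/2$ has probability at most $16/(J\beta)\le\rho/(2D)$. Adding the estimation failures over all rounds, the rejection probability is at most $\rho$.

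\textbf{Soundness.} For any prover, telescoping yields
\begin{equation}
f_0(\emptyset)-C(\theta)=\sum_{t=0}^{D-1}(\mathcal R_1\cdots\mathcal R_t\,\Delta_t)(\emptyset).
\label{eq:telescope}
\end{equation}
Let $\tilde\Delta_t=\Delta_t$ if round $t$ is reached and $\|\Delta_t\|^2\le2\beta$, and let $\tilde\Delta_t=0$ otherwise. This function is fixed before $\theta_1,\dots,\theta_t$ are revealed, so it is independent of them. Applying Eq.~\eqref{eq:isometry} $t$ times gives $\E[(\mathcal R_1\cdots\mathcal R_t\tilde\Delta_t)(\emptyset)^2]\le2\beta$.

With $\tilde\Delta_t$ in place of $\Delta_t$, the sum in Eq.~\eqref{eq:telescope} therefore has second moment at most $2\beta D^2$. It exceeds $\varepsilon$ in modulus with probability at most $2\beta D^2/\varepsilon^2=\rho/2$. If the verifier accepts and all its estimates are correct, then $\tilde\Delta_t=\Delta_t$ for all $t$. The estimates fail with total probability at most $\rho/2$, which proves part (b). \qed

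\end{document}
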